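# Who Should Bill Whom, and When, in the Internet of Things

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Sarkar compare three ways (push, pull and hybrid) in which an advertisement-funded IoT service provider and its complementary providers can charge for a service. We optimize over the interaction model itself. Each provider bills either the end-users or the IoT service provider, and non-negative prices are posted publicly in any number of rounds. We consider pure subgame perfect equilibria in which trade occurs whenever it can be profitable.

Let demand be linear, with the maximum demand and the choke price normalized to 1. With $n$ providers and a fixed advertisement revenue $a$ per user, push and pull yield demand $O(1/n)$. We show that, for every $n\ge3$, some model reaches the monopoly demand $1/2$ if and only if
$$a\ge a_n=2^{n-1}\big(1-2^{-2^{3-n}}\big)-1 .$$
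These thresholds are bounded: they increase to $4\ln2-1\approx1.77$. We determine the maximum demand for all $a\ge a_n$, and for all $a$ when $n=3$. Every $a>0$ permits a demand bounded away from zero uniformly in $n$. For fixed $a>4\ln 2-1$, the least number of rounds with which some equilibrium has demand at least $1/2$ is $\log_2\log_2n+O(1)$. For a class of smooth non-linear demands, a bounded advertisement revenue also sustains at least the monopoly demand in some equilibrium, for every $n$.

## I. Introduction

### A. Motivation

An IoT service needs connectivity, computing, and often many other inputs such as maps, data and licenses. If each input has its own monopolist, the markups accumulate and demand falls. We ask how much of this loss can be avoided by choosing only who sends a bill to whom, and the order in which prices are posted.

### B. Entities and modes of interaction

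Ghosh and Sarkar [1] consider an IoT service provider (IoTSP), a wireless service provider (WSP) and a cloud service provider (CSP). Advertisers pay the IoTSP. The other two providers bill the IoTSP in the *push* model and the end-users in the *pull* model. In the *hybrid* model the CSP bills the IoTSP, after which the WSP and the IoTSP simultaneously bill the end-users.

Among these three, pull gives the highest demand at low advertisement revenue and push at high revenue. Hybrid never beats push. This suggests that mixing the two kinds of billing is useless for raising demand. We show that the right mixture beats both push and pull by a factor of order $n$.

### C. Technical Challenges and Objectives

Our objective is the largest equilibrium demand over all interaction models. The IoTSP cannot quote a negative price, and this creates kinks in the demand seen by earlier movers. Further back, the kinks become jumps and equilibria multiply. First-order conditions then no longer determine the outcome. An upper bound must also cover equilibria in which the continuation depends on the whole history.

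### D. Our Contributions

Let $a$ be the normalized advertisement revenue per user. For linear demand, and for equilibria as defined in Section II, we prove the following.

- In a new *ladder* model, every equilibrium has demand $1/2$ once $a>a_n$, where $a_n<4\ln 2-1$ for all $n$ (Theorem 1).
- No model reaches $1/2$ when $a<a_n$. For $a\ge a_n$, the better of ladder and push is optimal (Theorem 2).
- With three providers we find the optimum for every $a$. It exceeds the demand of all three models of [1] when $1\le a<2$ (Corollary 2).
- For $0<a\le1$, the optimum is at least $a/4$ for every $n$, and it is $O(\sqrt a+1/n)$ (Theorem 3).
- For fixed $a>4\ln2-1$, an equilibrium with demand at least $1/2$ needs $\log_2\log_2 n+O(1)$ rounds, and this many suffice (Theorem 4).
- Demand is non-decreasing in $a$ in the models of [1], but this fails in a model with four providers (Corollary 1).

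Theorem 5 shows that a bounded revenue also suffices, in some equilibrium, for a class of non-linear demands.

### E. Related Literature

The loss from stacked markups goes back to Cournot [2] and Spengler [3]. The closest general theory is due to Hinnosaar [4], who treats price setting on networks of influence under smooth, regular demand. He shows that the loss grows with the number of firms and with the number of leader–follower relations.

For linear demand and $k_t$ movers in round $t$, the unconstrained solution is known; see [5, Proposition 1] for the equivalent quantity game. If the IoTSP's price were unrestricted in sign, that solution would give demand $(1+a)/\prod_t(1+k_t)\le(1+a)/(n+1)$. Fully sequential pricing would then be the worst choice. With a zero price floor, it can be the best.

Other escapes from Cournot's problem use supply schedules and bargaining [6], agreed price caps [7], or the threat of litigation [8]. Babaioff, Blumrosen and Nisan [9] study step demands, where a jump can hold two sellers at the monopoly price. In our setting the end-users' demand has no jump, and the billing structure creates one. Choi and Jeon [10] study non-negative price constraints in two-sided markets in connection with tying. We know of no earlier optimization over billing structure and timing under such a constraint.

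The proof of Theorem 5 borrows two devices: punishment by a worse continuation equilibrium [11], and the existence argument for symmetric equilibria with one-sided jumps [12].

*All proofs are in the Appendix.*

## II. Players, Decision Variables and Parameters

There are $n\ge3$ providers with zero production costs. One is the IoTSP, which receives $a\ge0$ per end-user from advertisers. In the notation of [1], we measure demand in units of $D_{max}$ and per-user payments in units of $D_{max}/d$, so that $a=dba_1/D_{max}$. We treat $a$ as a parameter.

**Definition 1.** An *interaction model* labels every other provider as *direct* (it bills the end-users) or as a *supplier* (it bills the IoTSP). It also partitions the providers into rounds $1,\dots,T$, with every supplier in an earlier round than the IoTSP.

The $k_t\geq 1$ providers of round $t$ observe all earlier prices and simultaneously quote non-negative per-user prices. If $p_I$ is the price of the IoTSP, the demand is
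$$q=\max\Big\{1-p_I-\sum_{i\text{ direct}}p_i,\ 0\Big\}.$$
The *margin* of the IoTSP is $p_I+a-\sum_{i\text{ supplier}}p_i$. The margin of any other provider is its price. Each payoff is the margin times $q$. A single seller without advertisement revenue would serve $1/2$, which we call the *monopoly demand*.

Simultaneous movers can shut the market by all quoting prohibitive prices. As in [9], and implicitly in [1], we exclude this. The *state* at the start of a round is $(s,x)$, where
$$s=1-(\text{prices quoted to end-users so far}),\qquad x=1+a-(\text{margins fixed so far}).$$
We call $x$ the *surplus*. Before the IoTSP moves, $x-s\le a$; afterwards, $x=s$.

A history is *viable* if $s>0$ and $x>0$. After any other history, positive demand is either impossible or gives the IoTSP a loss, so equilibrium demand is zero.

**Definition 2.** An *equilibrium* is a pure subgame perfect Nash equilibrium (SPNE) with positive demand after every viable history. We write $Q_n(a)$ for the supremum of the demand over all $n$-provider models and all their equilibria.

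If each round has one mover, every pure SPNE is an equilibrium in this sense. Indeed, by backward induction, the mover at a viable history can secure a positive payoff.

In the $n$-provider pull model, everyone bills the end-users in one round. In the push model, $n-1$ suppliers move together and the IoTSP follows. Their demands are (Appendix A)
$$D_{pull}=\min\Big\{\frac{1+a}{n+1},\frac1n\Big\},\qquad D_{push}=\min\Big\{\frac{1+a}{2n},1\Big\}.\tag{1}$$
For $n=3$ these agree with [1].

## III. Ladder Model

### A. System Model

In the *ladder*, $n-2$ suppliers move one at a time. Then the WSP bills the end-users, and the IoTSP moves last. For $n=3$ this is the hybrid model with one change: the WSP moves before the IoTSP.

We number the providers from the end, so the suppliers are $N=3,\dots,n$. For $N\ge2$ put
$$\sigma_N=2^{N-1}\big(1-2^{-2^{3-N}}\big),\qquad a_N=\sigma_N-1 .$$
Since $1-\sigma_N/2^{N-1}=(1-\sigma_{N+1}/2^N)^2$, we have
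$$\sigma_{N+1}-\sigma_N=\sigma_{N+1}^2/2^{N+1}.\tag{2}$$
Also $\sigma_2=3/2$, $\sigma_3=2$ and $\sigma_N\uparrow4\ln2$. Write $a_\infty=4\ln2-1$.

For $n\ge4$, the *extended ladder* consists of one additional direct provider, followed by a ladder of $n-1$ providers.

### B. Results

The ladder works as follows.

- If the IoTSP keeps at least $1/2$ per user after paying its suppliers, the WSP charges the monopoly price and the IoTSP charges nothing.
- A supplier that takes too much makes all later providers switch to ordinary markups, each of which halves the demand.
- This deviation is worth only $O(2^{-N})$ to supplier $N$. The payments needed to deter it therefore have a finite sum.

**Theorem 1.** *The ladder has an equilibrium.*

*(i) If $a<a_n$, every equilibrium has demand $(1+a)/2^n$.*

*(ii) If $a>a_n$, every equilibrium has demand $1/2$. The IoTSP quotes $0$, the WSP quotes $1/2$, and each of them earns $1/4$. Supplier $N<n$ quotes $\sigma_N^2/2^N$, and the first mover quotes $1+a-\sigma_{n-1}$.*

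*(iii) If $a=a_n$, both outcomes occur in equilibrium.*

The extended ladder makes use of smaller revenues. Its first mover may shrink the market until $a$ is large relative to what remains.

**Corollary 1.** *The extended ladder has an equilibrium.*

*(i) If $0<a\le1$ and $2^n>16/a$, every equilibrium has demand $\min\{1/4,\ a/(2a_{n-1})\}\ge a/4$.*

*(ii) Let $n=4$ and $a^\circ=(7-4\sqrt2)/17$. The demand is $(1+a)/16$ for $0<a<a^\circ$, and $a/2$ for $a^\circ<a\le1/4$. It thus falls by about 41% as $a$ rises through $a^\circ$.*

## IV. Comparison among Different Models

### A. The demand of end-users

**Theorem 2.** *Let $n\ge3$.*

*(i) Some model has an equilibrium with demand at least $1/2$ if and only if $a\ge a_n$. At $a=a_n$, the ladder is the only such model, up to relabeling.*

*(ii) For $a\ge a_n$, we have $Q_n(a)=\max\{1/2,\ D_{push}\}$.*

For comparison, push needs $a\ge n-1$ to reach demand $1/2$, and pull never reaches it.

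**Corollary 2.** *With three providers, the optimum is as follows.*

| $a$ | $[0,\frac13]$ | $[\frac13,1)$ | $[1,2]$ | $[2,5]$ | $[5,\infty)$ |
|---|---|---|---|---|---|
| $Q_3(a)$ | $(1+a)/4$ | $1/3$ | $1/2$ | $(1+a)/6$ | $1$ |
| Attained by | pull | pull | ladder | push | push |

For general $n$ we have the following bounds.

**Theorem 3.** *For $n\ge3$ and $0\le a\le1$,*
$$\max\Big\{D_{pull},\frac a4\Big\}\le Q_n(a)\le\max\Big\{\frac{1+a}{n+1},\sqrt{\frac{a(1+a)}2}\Big\}.$$
*In particular, pull is optimal when $a\le2/(n+1)^2$.*

### B. The number of rounds

**Theorem 4.** *(i) If a model with $T$ rounds has an equilibrium with demand $q$, then $n\le\big(32(1+a)/q\big)^{2^T}$.*

*(ii) For every $a>a_\infty$ there is a constant $C(a)$ such that, for all $n\ge3$, some model with at most $\log_2\log_2n+C(a)$ rounds has an equilibrium with demand $1/2$.*

### C. Payoffs of the providers

Most suppliers in a long ladder earn very little. Letting most of them share a round removes this drawback.

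**Corollary 3.** *Fix $a>a_\infty$. For all large $n$, some model has an equilibrium in which the demand and every provider's payoff are strictly higher than in both push and pull.*

## V. Non-linear Demand

Now let demand $q\in[0,1]$ correspond to the total end-user price $1-\varphi(q)$, where $\varphi\in C^4[0,1]$, $\varphi(0)=0$ and $\varphi(1)=1$. Put $\psi=(q\varphi)'$, and assume that on $[0,1]$
$$\varphi'>0,\qquad\psi'>0,\qquad q\psi'(q)\text{ is non-decreasing}.\tag{3}$$
This holds if $\varphi'>0$ and $\varphi'',\varphi'''\ge0$. It also holds if $\varphi$ is $C^3$-close to linear. The monopoly demand $q_M$ is the maximizer of $q(1-\varphi(q))$.

**Theorem 5.** *Under (3) there is a finite $\bar a$, depending only on $\varphi$, with the following property. For all $a\ge\bar a$ and all $n\ge3$, some model has an equilibrium with demand at least $q_M$.*

## VI. Numerical Results

The table lists the thresholds and, for $a=2$, the demands in the linear case.

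| $n$ | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $a_n$ | 1 | 1.343 | 1.546 | 1.765 | 1.773 |
| Pull | 0.333 | 0.25 | 0.2 | 0.1 | 0.01 |
| Push | 0.5 | 0.375 | 0.3 | 0.15 | 0.015 |
| Ladder (optimal) | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |

## VII. Future Work

For $n\ge4$ we have not determined $Q_n(a)$ throughout $2/(n+1)^2<a<a_n$. In particular, the gap between the orders $a$ and $\sqrt a$ in Theorem 3 remains open. Theorem 4(ii), Corollary 3 and Theorem 5 construct one good equilibrium, whereas Theorem 1(ii) covers all equilibria. It would be useful to know what can be guaranteed in all equilibria with few rounds, or with non-linear demand.

## References

[1] A. Ghosh and S. Sarkar, "Pricing for profit in Internet of Things," arXiv:1504.02926.

[2] A. Cournot, *Recherches sur les principes mathématiques de la théorie des richesses*, 1838.

[3] J. Spengler, "Vertical integration and antitrust policy," *J. Political Economy*, 1950.

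[4] T. Hinnosaar, "Price setting on a network," arXiv:1904.06757.

[5] T. Hinnosaar, "Stackelberg independence," arXiv:1903.04060.

[6] D. Spulber, "Complementary monopolies and bargaining," working paper, Northwestern University, 2016.

[7] P. Rey and J. Tirole, "Price caps as welfare-enhancing coopetition," *J. Political Economy*, 2019.

[8] G. Llobet and J. Padilla, "The inverse Cournot effect in royalty negotiations with complementary patents," CEMFI Working Paper 1608, 2016.

[9] M. Babaioff, L. Blumrosen and N. Nisan, "Selling complementary goods: dynamics, efficiency and revenue," arXiv:1706.00219.

[10] J. P. Choi and D.-S. Jeon, "A leverage theory of tying in two-sided markets with nonnegative price constraints," *AEJ: Microeconomics*, 13(1), 2021.

[11] J.-P. Benoît and V. Krishna, "Finitely repeated games," *Econometrica*, 1985.

[12] J. Roberts and H. Sonnenschein, "On the existence of Cournot equilibrium without concave profit functions," *J. Economic Theory*, 1976.

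## Appendix

Appendix A collects facts about single rounds. Appendices B, C and D prove the results of Sections III, IV and V.

### A. Preliminaries

Let $K_t=\prod_{\tau\ge t}(1+k_\tau)$, with $K_{T+1}=1$, and let $u$ be the round of the IoTSP. Fix an equilibrium and a viable history before round $t$, with state $(s,x)$. Write $(s',x')$ for the state after the round and $q$ for the resulting demand.

Since $q>0$, all later states on this path are viable. All margins chosen on it are positive: a mover can avoid a loss, and a mover with zero margin would gain by raising its price slightly.

The *residual* of a mover is $R=x'+(\text{its margin})$. It does not depend on the mover's own price. We use two first-order conditions.

**(F1)** If every small price increase $\epsilon$ by a mover lowers the demand by at most $\epsilon/K$, its margin is at least $Kq$.

**(F2)** Suppose the demand equals the outgoing surplus divided by $K_{t+1}$, both at the chosen prices and after small unilateral deviations. Then each mover with a positive price has margin $R/2=x'$. If $t\ne u$, it follows that $x=(1+k_t)x'$ and $q=x/K_t$.

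**Lemma 1.** *(a) If $t>u$, then $q=x/K_t$.*

*(b) If $t=u$, then $q=\min\{x/K_u,\ s/(k_uK_{u+1})\}$.*

*(c) Suppose round $t$ contains only suppliers, and leaving any surplus $y>0$ yields demand $\min\{y/K_{t+1},c\}$. Then $q=\min\{x/K_t,c\}$.*

*Proof.* Part (a) follows from (F2) by backward induction.

For (b), each of the $k_u-1$ direct providers quotes $x'=s'$. If $p_I>0$, then $x=(k_u+1)x'$ and $s>k_ux'$. If $p_I=0$, then $s=k_ux'$, and (F1) gives $x\ge(k_u+1)x'$. In both cases $x'=\min\{x/(k_u+1),s/k_u\}$.

For (c), $x'>K_{t+1}c$ is impossible, since a supplier could raise its price without losing demand. If $x'<K_{t+1}c$, apply (F2). If $x'=K_{t+1}c$, then (F1) gives $x\ge K_tc$. ∎

This proves (1). Equilibria of push and pull exist: payoffs are concave where demand is positive, so it suffices to solve the conditions above with equal prices for the providers other than the IoTSP.

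If no direct provider moves in round $t\le u$ or later, Lemma 1 gives
$$q=\min\{x/K_t,\ s\}.\tag{4}$$

**Lemma 2.** *Suppose there is exactly one direct provider, and it moves in round $t<u$ together with $j\ge0$ suppliers. Let $K=K_{t+1}$. At a state $(1,x)$ with $x>0$, either $q=x/K_t<1/(K+1)$, or*
$$q\ge\frac1{K+1}\quad\text{and}\quad x\ge1+\big((j+1)K-1\big)q.\tag{5}$$

*Proof.* Let $w$ be the direct price. By (4), $q=\min\{x'/K,1-w\}$. If $x'/K<1-w$, then (F2) gives $q=x/K_t$ and $w=Kq$. Hence $q<1/(K+1)$.

Otherwise $q=1-w$ and $x'\ge Kq$. Lowering $w$ by $\epsilon$ raises the demand by at least $\epsilon/K$, so $w\le Kq$. This gives $q\ge1/(K+1)$. By (F1), each supplier quotes at least $Kq$. Thus $x\ge Kq+(1-q)+jKq$. ∎

### B. Proofs of Results in Section III

We solve the last two rounds of the ladder, then the problem of one supplier, and then iterate.

At state $(1,x)$, by (4), the WSP chooses $q$ to maximize the strictly concave function $q\min\{1-q,x-2q\}$. The resulting demand is
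$$F(x)=\begin{cases}x/4,&0<x\le4/3,\\x-1,&4/3\le x\le3/2,\\1/2,&x\ge3/2.\end{cases}$$

**Lemma 3.** *Let $K>2\sigma>0$, and let $\mu\in(0,\sigma)$ be the smaller root of $(\sigma+\mu)^2=2K\mu$. A supplier has residual $R>0$. Leaving surplus $y$ yields demand $y/K$ for $0<y<\sigma$, demand $1/2$ for $y>\sigma$, and one of these values at $y=\sigma$.*

- *If $R<\sigma+\mu$, the unique best choice is $y=R/2$.*
- *If $R>\sigma+\mu$, the supremum of the payoff is $(R-\sigma)/2$. Only $y=\sigma$ with demand $1/2$ attains it.*
- *If $R=\sigma+\mu$, these two outcomes tie and no other is optimal.*

*The same holds for the demand $F$, with $(K,\sigma,\mu)=(4,\frac32,\frac12)$.*

*Proof.* An outcome with demand $y/K$ pays at most $R^2/(4K)$. Equality holds only at $y=R/2$, which is available when $R<2\sigma$. Outcomes with demand $1/2$ have payoff at most $(R-\sigma)/2$, and for $R>\sigma$ this value is approached as $y\downarrow\sigma$. The first bound exceeds the second for $R<\sigma+\mu$, and they agree at $R=\sigma+\mu$.

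For $R>\sigma+\mu$, an outcome with demand $z<1/2$ pays
$$(\sigma+\mu-y)z+(R-\sigma-\mu)z<\frac\mu2+\frac{R-\sigma-\mu}2=\frac{R-\sigma}2.$$

For $F$, the additional outcomes $4/3\le y<3/2$ pay $(R-y)(y-1)$. When $y<R\le2$, this is at most $(R-1)^2/4\le R^2/16$, and one of these inequalities is strict. So the same argument applies. ∎

*Proof of Theorem 1.* We claim that, with $N\ge3$ providers left and surplus $x>0$, the demand is $x/2^N$ if $x<\sigma_N$, is $1/2$ if $x>\sigma_N$, and is one of these if $x=\sigma_N$.

For $N=3$, apply Lemma 3 to $F$. To pass from $N$ to $N+1$, apply it with $K=2^N$ and $\sigma=\sigma_N$. By (2), $\mu=\sigma_{N+1}-\sigma_N$. In an SPNE the mover's supremum must be attained, so the claim follows.

Breaking every tie toward demand $1/2$ makes all suprema attained and gives an equilibrium. If $a>a_n$, each supplier $N$ leaves exactly $\sigma_{N-1}$, and (2) gives the stated prices. The WSP then faces $x=3/2$ and quotes $1/2$, and $p_I=0$. If $a=a_n$, the first mover may take either optimal action. ∎

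*Proof of Corollary 1.* The subgame at $(s,x)$ is the subgame at $(1,x/s)$ with prices and demand multiplied by $s$. By Theorem 1, a first mover who quotes $1-s$ earns
$$\frac{s(1-s)}2\ \text{ if }s<\frac a{a_{n-1}},\qquad\frac{(1-s)(s+a)}{2^{n-1}}\ \text{ if }s>\frac a{a_{n-1}},$$
and one of these at equality. With ties broken toward the higher demand, a maximum exists.

The first expression has supremum $s^*(1-s^*)/2$, at $s^*=\min\{1/2,a/a_{n-1}\}$. The second is at most $(1+a)^2/2^{n+1}$.

In (i), $a/2\le s^*\le1/2$. Hence the first value is at least $a/8>2^{1-n}\ge(1+a)^2/2^{n+1}$, and the demand is $s^*/2$.

In (ii), $s^*=a$, and the second bound is attained at $s=(1-a)/2>a$. The comparison of $a(1-a)/2$ with $(1+a)^2/32$ changes sign at $a^\circ$. ∎

### C. Proofs of Results in Section IV

*Proof of Theorem 2.* We first bound the demand (Step 1). For the threshold, we restrict the final rounds (Step 2), bound the demand after deviations (Step 3), and add up the suppliers' prices (Step 4).

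*Step 1.* If there is no direct provider, then $K_1\ge2n$, and (4) gives $q\le D_{push}$.

Otherwise, take a direct provider that moves last among the direct providers. Either it is in round $T$, or (4) applies after its round. In both cases (F1) shows that its price is at least $q$. End-user prices sum to $1-q$, so $q\le1/2$. Since all direct prices are positive, equality requires that there be exactly one direct provider.

Together with Theorem 1, this proves (ii) and the sufficiency in (i).

*Step 2.* Suppose now that $q\ge1/2$ and $a\le a_n$. Then $1+a<3$ and $D_{push}<1/2$. By Step 1, $q=1/2$ and there is exactly one direct provider. Let $t$ be its round.

If $t\ge u$, Lemma 1 gives $q\le(1+a)/K_1$ with $K_1\ge3(n-1)\ge6$, a contradiction. So $t<u$, and (5) holds on the equilibrium path. Writing $x_\tau$ for the surplus before round $\tau$ on the path,
$$3>x_t\ge\big((j+1)K+1\big)/2 .$$
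Since $K$ is even, $(j,K)$ is $(0,2)$, $(1,2)$ or $(0,4)$.

Let $N_\tau$ count the providers in rounds $\tau,\dots,T$. In the first case, $N_t=2$ and $x_t\ge\sigma_2$. In the other two, $N_t=3$ and $x_t\ge5/2>\sigma_3$.

*Step 3.* We claim that after any history before a round $\tau\le t$ with surplus $y\in(0,3/2]$, the demand is at least $y/K_\tau$.

If $(j,K)$ is $(1,2)$ or $(0,4)$, then (5) would require $y\ge8/5$. So the demand from round $t$ is exactly $y/K_t$.

If $(j,K)=(0,2)$, the demand from round $t$ is $F(y)\ge y/4$. Since $F$ is 1-Lipschitz, a supplier in round $t-1$ quotes at least the resulting demand. An outgoing surplus of at least $4/3$ would thus require an incoming surplus of at least $5/3$. So (F2) applies, and the demand from round $t-1$ is exactly $y/K_{t-1}$.

In all cases the exact formula on $(0,3/2]$ passes to earlier rounds by (F2), because the surplus strictly decreases in each round.

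*Step 4.* We show by backward induction that $x_\tau\ge\sigma_{N_\tau}$ for $\tau\le t$. Step 2 is the base case.

Let $\tau<t$ and $N=N_{\tau+1}$. A supplier in round $\tau$ with price $p$ has residual $R=x_{\tau+1}+p<3$. It can deviate to $R/2$. By Step 3 and $K_{\tau+1}\le2^N$,
$$\frac p2\ge\frac{R^2}{2^{N+2}}\ge\frac{(\sigma_N+p)^2}{2^{N+2}} .$$
Hence $p$ is at least the smaller root of this quadratic, which is $\sigma_{N+1}-\sigma_N$.

The increments in (2) strictly decrease, because $\sigma_{m+1}/\sigma_m<2\ln2<\sqrt2$ for $m\ge3$. Therefore
$$x_\tau\ge x_{\tau+1}+k_\tau(\sigma_{N+1}-\sigma_N)\ge\sigma_{N+k_\tau}.$$
At $\tau=1$ this gives $a\ge a_n$. Equality requires $(j,K)=(0,2)$ and $k_\tau=1$ for all $\tau<t$, which is the ladder. ∎

*Proof of Corollary 2.* Theorem 2 covers $a\ge1$. For $a<1$ we show that $q\le D_{pull}$.

Suppose there is at most one direct provider. If there is none, or it does not precede the IoTSP, Lemma 1 gives $q\le(1+a)/6$. The ladder gives $(1+a)/8$. In the remaining models, Lemma 2 applies in round 1 with $(j+1)K=4$, and gives $q\le(1+a)/6$ or $q\le a/3$. All these values are below $D_{pull}$.

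Suppose there are two direct providers. The continuation demand at a viable state after any round is one of
$$s,\quad \tfrac s2,\quad \tfrac s3,\quad \tfrac s4,\quad\min\{\tfrac x2,s\},\quad\min\{\tfrac x3,\tfrac s2\},\quad\min\{\tfrac x4,\tfrac s2\},\quad sF(\tfrac xs).$$
Each falls by at most $\epsilon$ when $s$ and $x$ both fall by $\epsilon$. By (F1), all three margins are at least $q$. Margins sum to $1+a-q$ and end-user prices sum to $1-q$. Thus $4q\le1+a$ and $3q\le1$. ∎

*Proof of Theorem 3.* We prove the lower bound (Step 1), find states at which the price floor has no effect (Step 2), and deduce the upper bound (Step 3).

*Step 1.* Assume $a>0$. If $n\le4$, then $D_{pull}\ge a/4$. If $n\ge5$ and $2^n\le16/a$, then $D_{pull}\ge1/(n+1)\ge2^{2-n}\ge a/4$. Otherwise use Corollary 1(i).

*Step 2.* Put $\theta_t=aK_t^2/2$. We claim that for $t\le u$, after every history before round $t$,
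$$x>\theta_t\ \Rightarrow\ q=x/K_t,\qquad x\le\theta_t\ \Rightarrow\ q\le\theta_t/K_t.$$
A history with $x>\theta_t\ge2a$ is viable, since $s\ge x-a$. So we need only treat viable histories.

For $t=u$, the inequality $x>\theta_u\ge(k_u+1)a$ implies $s>k_ux/(k_u+1)$. Both assertions follow from Lemma 1(b).

For $t<u$, write $\theta=\theta_{t+1}$ and $K=K_{t+1}$. If $x'>\theta$, then (F2) gives $q=x/K_t$, and both assertions hold.

If $x'\le\theta$, then $q\le\theta/K\le\theta_t/K_t$. A mover with residual $R>4\theta$ could quote $R/2$ and earn $R^2/(4K)>R\theta/K$, which exceeds its payoff. So every residual is at most $4\theta$. Hence $x\le4k_t\theta\le(1+k_t)^2\theta=\theta_t$, and the claim follows.

*Step 3.* If $x_1>\theta_1$ on the equilibrium path, then $q=(1+a)/K_1\le(1+a)/(n+1)$. Otherwise, let $t\le u$ be the last index with $x_t\le\theta_t$. Then $q\le x_t/K_t$, by Lemma 1(b) if $t=u$ and by (F2) if $t<u$. Thus
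$$q^2\le(1+a)\theta_t/K_t^2=a(1+a)/2 .$$
For $a\le2/(n+1)^2$, the upper bound equals $D_{pull}$. ∎

*Proof of Theorem 4.* Steps 1 and 2 prove (i). Steps 3 and 4 prove (ii).

*Step 1.* Put $\Lambda_t=\prod_{\tau\ge t}8k_\tau$ and $v=\min\{s,x\}$. We claim that $q\ge v/\Lambda_t$ after every viable history before round $t$. For $t\ge u$ this follows from Lemma 1.

Let $t<u$, and call a price *large* if it is at least $v/(2k_t)$. If no price in the round is large, then $\min\{s',x'\}\ge v/2$ and induction applies.

Otherwise choose a mover with a large price $p$, taking a direct provider if possible. If it is a supplier, then $s'\ge v/2$. In either case, halving $p$ leaves both coordinates of the state at least $v/(4k_t)$. So $pq\ge(p/2)\,v/(4k_t\Lambda_{t+1})$, which proves the claim.

*Step 2.* On the equilibrium path both coordinates are always at least $q$. By Step 1, a mover in round $t$ who raises its price by $q/2$ earns at least $q^2/(4\Lambda_{t+1})$. Its margin is therefore at least $q/(4\Lambda_{t+1})$.

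Margins sum to less than $1+a$, so $k_t\le4(1+a)\Lambda_{t+1}/q$. With $M=32(1+a)/q$, this reads $M\Lambda_t\le(M\Lambda_{t+1})^2$. Since $\Lambda_{T+1}=1$, we get $n\le\Lambda_1\le M^{2^T}$.

*Step 3.* Say that a continuation equilibrium has *type* $(K,\sigma)$ if its demand at $(1,x)$ is $x/K$ for $0<x<\sigma$ and $1/2$ for $x\ge\sigma$. For $N\ge3$, the ladder of $N$ providers has one of type $(2^N,\sigma_N)$.

Let $K\ge8$ and $\sigma\le3$. The root in Lemma 3 satisfies $\mu\le8/K$, because $(\sigma+8/K)^2\le16$. Add a round of $k$ suppliers in front, with the following prices.

- If $x\ge\sigma+k\mu$, each quotes $(x-\sigma)/k$. Each residual is then at least $\sigma+\mu$.
- If $0<x<\sigma+k\mu$, each quotes $x/(k+1)$. Each residual is then $2x/(k+1)\le\sigma+\mu$, since $\mu<\sigma$.

By Lemma 3 these are best responses. The result has type $((k+1)K,\sigma+k\mu)$.

*Step 4.* Let $\eta=\min\{a-a_\infty,1/5\}$, and fix $N$ with $2^{6-N}\le\eta$. If $n\le N$, use the ladder.

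Otherwise start with the ladder of $N$ providers. Add rounds $j=0,1,\dots$ in front, with $2^{2^j+1}-1$ suppliers in round $j$, truncating the last one added so that there are $n$ providers.

When round $j$ is added, $K=2^{N+2^j+j-1}$. So $\sigma$ grows by at most $2^{5-N-j}$, and always $\sigma\le4\ln2+\eta\le\min\{3,1+a\}$. The demand is therefore $1/2$. At most $\log_2\log_2n+2$ rounds are added. ∎

*Proof of Corollary 3.* With $\eta$ as above, take $N=\lceil\log_2(8n/\eta)\rceil$. Put one round of $n-N$ suppliers in front of the ladder of $N$ providers. By Step 3 above, the threshold rises by at most $8n/2^N\le\eta$, so there is an equilibrium with demand $1/2$.

In it the IoTSP and the WSP earn $1/4$. Every supplier quotes at least $2/2^N$, and so earns at least $\eta/(16n)$. In push and pull, the demand and the IoTSP's payoff are $O(1/n)$. By the proof of Lemma 1, all other payoffs there are $O(1/n^2)$. ∎

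### D. Proof of the Result in Section V

We first show that one round of sufficiently many suppliers has an equilibrium that leaves at most half the surplus. This needs no smoothness.

**Lemma 4.** *Let the continuation demand $f$, as a function of the surplus, be non-decreasing and right-continuous, with $x/\Lambda\le f(x)\le x$ on $[0,B]$. Add a round of $m>4\ln(4\Lambda)$ suppliers in front. Then there is an equilibrium whose demand $f^+$ is non-decreasing and right-continuous, with*
$$x/(4m\Lambda)\le f^+(x)\le f(x/2)\quad\text{on }[0,B].$$

*Proof.* Let $\pi(R)=\max_{0\le y\le R}(R-y)f(y)$, and let $y(R)$ be the largest maximizer. It exists because $f$ is upper semicontinuous. The function $\pi$ is convex and satisfies $R^2/(4\Lambda)\le\pi(R)\le R^2/4$.

For $0<R<R'$, adding the two optimality inequalities gives $f(y(R))\le f(y(R'))$. If $y(R)>y(R')$, the two demands would be equal and $y(R')$ would be strictly better at $R$. So $y$ is non-decreasing. Limits of maximizers are maximizers, so $y$ is also right-continuous.

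Almost everywhere $\pi'=f(y(R))$, and hence $(\ln\pi)'=1/(R-y(R))$. For $x>0$ this gives
$$\int_{x/4}^{x/2}\frac{dR}{R-y(R)}\le\ln(4\Lambda).$$
Thus some $R\le x/2$ has $R-y(R)>x/m$.

Put $\Gamma(R)=y(R)+m(R-y(R))$ and $R(x)=\inf\{R:\Gamma(R)>x\}$. Then $x/m\le R(x)\le x/2$, and $R(\cdot)$ is non-decreasing and right-continuous. The function $\Gamma$ is right-continuous, and $\Gamma(R)-mR$ is non-increasing. So $\Gamma$ has no upward jumps, and $\Gamma(R(x))=x$.

Let every supplier quote $R-y(R)$ with $R=R(x)$. Each then has residual $R$ and is playing a best response. The demand $f^+(x)=f(y(R(x)))$ is non-decreasing and right-continuous. It lies between $\pi(R)/R\ge x/(4m\Lambda)$ and $f(x/2)$. ∎

*Proof of Theorem 5.* We build three final rounds that have both a high and a low equilibrium (Steps 1–3). We then place the remaining suppliers in front, and deter their deviations with the low one (Step 4).

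Constants $C$ depend only on $\varphi$ and may change from line to line. For an increasing $g$ with $g(0)=0$ and for $y\ge0$, let $g^{-1}(y)$ be the largest $q\in[0,1]$ with $g(q)\le y$.

*Step 1.* The IoTSP moves last and alone. At a viable state it selects the demand $\min\{\psi^{-1}(x),\varphi^{-1}(s)\}$. Put $k$ suppliers in the preceding round, and let $g(q)=\psi(q)+kq\psi'(q)$. At a viable state $(s,x)$ set
$$q=\min\{g^{-1}(x),\varphi^{-1}(s)\},\tag{6}$$
and let each supplier quote $p=(x-\psi(q))/k$. Then $p\ge q\psi'(q)$, with equality unless $q=\varphi^{-1}(s)$.

A deviation that yields demand $z>0$ has $z\le\varphi^{-1}(s)$ and pays at most $z(p+\psi(q)-\psi(z))$. By (3) this is concave in $z$, so its constrained maximum is at $q$. Thus (6) is an equilibrium demand.

*Step 2.* In the preceding round put the WSP, with direct price $w$, and the CSP, with supplier price $c$. Let
$$X=1+g(q_M)+\max g'\le C_0k,$$
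where $C_0$ depends only on $\varphi$. At a state $(1,x)$ with $x\ge X$, take $w=1-\varphi(q_M)$ and $c=x-w-g(q_M)\ge\max g'$. By (6), the demand is $q_M$.

The WSP earns the monopoly profit, so it cannot gain. A deviation by the CSP yields some demand $z\le q_M$, and pays at most
$$z\big(c+g(q_M)-g(z)\big)\le zc+(q_M-z)c=cq_M .$$
We call this the *high* equilibrium.

*Step 3.* Put $h(q)=qg'(q)$. We have $g'(0)=(k+1)\psi'(0)$ and $|g''|\le Ck$. Hence there is $\delta>0$, independent of $k$, such that $g'$ and $h'$ lie in $[k/C,Ck]$ on $[0,\delta]$.

For large $k$, the equation $\varphi+h=1$ has a root $q_L\in(0,\delta)$ of order $1/k$. Moreover $(g+2h)(q_L)\le C<g(\delta)$.

At a state $(1,x)$ with $x>0$, let $q=f_0(x)$ be the largest $q\le q_L$ with $g(q)+2h(q)\le x$. Take $w=h(q)$ and $c=x-g(q)-h(q)$. By (6), the demand is $q$. Also $c\ge h(q)$, with equality unless $q=q_L$.

Consider a mover whose price is $h(q)$. A deviation that yields demand $z>0$ has price at most $g(q)+h(q)-g(z)$, which forces $z<\delta$. Its payoff is at most $z(g(q)+h(q)-g(z))$. This bound has derivative $(g+h)(q)-(g+h)(z)$, so on $[0,\delta]$ it is largest at $z=q$.

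If $c>h(q)$, then $1-w=\varphi(q)$, so the CSP can only induce $z\le q$. The additional term $z(c-h(q))$ in its payoff bound is also largest at $z=q$.

We have thus constructed a *low* equilibrium. Its demand $f_0$ is continuous and non-decreasing, and
$$\frac{\min\{x,1\}}{Ck}\le f_0(x)\le\frac{C\min\{x,1\}}k .\tag{7}$$

*Step 4.* Let $B=1+a$ be large and $k=\lfloor B/(2C_0)\rfloor$, so that $X\le B/2$. If $n\le k+2$, then
$$\psi(q_M)+(n-1)q_M\psi'(q_M)\le2g(q_M)\le B,$$
and by Step 1 the push model reaches $q_M$.

Let $n\ge k+3$. By (7), Lemma 4 applies to $f_0$ with $\Lambda_0=CkB$. Apply it repeatedly, with
$$m_j=\lfloor4\ln(4\Lambda_j)\rfloor+1,\qquad\Lambda_{j+1}=4m_j\Lambda_j,\qquad f_{j+1}=f_j^+ .$$
For $\ell_j=\ln(4\Lambda_j)$ we have $\ell_{j+1}\le\ell_j+C\sqrt{\ell_j}$. Hence $m_j\le C(j+\ln B)^2$. By Lemma 4 and (7),
$$f_j(B)\le f_0(B/2^j)\le C\min\{1/B,2^{-j}\}.$$
With $p_j=Bf_j(B)/q_M$, it follows that
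$$\sum_{j\ge0}m_jp_j\le C(\ln B)^3\le B/2$$
once $B$ exceeds a constant that depends only on $\varphi$.

Place the remaining $n-k-3$ providers as suppliers in blocks $j=0,1,\dots$ of sizes $m_j$, one block per round. Block $0$ immediately precedes the WSP and the CSP, and block $j+1$ precedes block $j$. The earliest block is truncated to give $n$ providers in total.

On the path, every member of block $j$ quotes $p_j$. This leaves surplus at least $B/2\ge X$, and the high equilibrium follows. If the first deviation occurs in block $j$, all later providers play the equilibrium with demand $f_j$. A deviator then earns at most $Bf_j(B)=p_jq_M$, which is its payoff on the path.

Every continuation used is an equilibrium with positive demand at viable histories. The profile is therefore an equilibrium with demand $q_M$. ∎
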